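# A SHARP SPEED LIMIT FOR MULTIPLIER METHODS WITH SEPARABLE OR LOCAL PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact method of multipliers is studied for convex programs having a dual solution, with a penalty that stays fixed during the iteration. Powers of the euclidean norm make the dual gap decay like any prescribed power of the number $N$ of iterations, uniformly in the number $m$ of constraints. It is shown that separable penalties cannot do so. More generally, let the penalty be a sum of convex terms, each involving at most $r$ constraints, subject to a normalization of its size. If $m/r^2$ is large enough in terms of $N$ and the normalization, then on some linear program the gap after $N$ iterations is at least $\kappa N^{-\beta^*}$, although the starting multiplier is wrong in only one component and by a bounded amount. Here $\kappa>0$ is an absolute constant and

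$$\beta^*=\max_{p\ge2}\frac{p-1}{1+pM_p^2}\approx 2.04,\qquad M_p=\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p}.$$

The penalty may be nonsmooth, may treat each constraint differently, and may be tuned to $m$ and $N$. The exponent is exact: it is attained on all these convex programs by $\sum|u_i|^q$ with $q\approx1.26$.

**Key words.** Convex program, multiplier method, nonquadratic penalty, nonlinear proximal point algorithm, worst-case rate.

**1. Introduction.** The subject of this paper is how much a multiplier method can gain from the choice of its penalty. We start from the program

(P) minimize $f_0(x)$, subject to $x\in C$, $f_i(x)\le0$ $(i=1,\dots,m)$,

where $C$ is a nonempty convex set and the $f_i$ are finite and convex on $C$. Write $f=(f_1,\dots,f_m)$. The dual function is

$$g(y)=\inf_{x\in C}\{f_0(x)+(y,f(x))\}\ \text{ if } y\ge0,\qquad g(y)=-\infty\ \text{ otherwise.}$$

We assume that $g$ attains a finite maximum $\bar g$ on a set $\bar Y$, which need not be compact. A multiplier method adds to the Lagrangian a penalty $\Phi(u)$ on the constraint residual $u$. It then alternates minimization in $x$ with an update of the multiplier $y^k$. We measure its progress by the gap $\bar g-g(y^k)$.

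For the quadratic penalty, Rockafellar (1976) identified the method with the proximal point algorithm applied to $-g$. With a fixed penalty parameter the gap is then $O(1/k)$ (Güler 1991). Kort and Bertsekas (1976) found that, under growth conditions, separable penalties $\sum\phi(u_i)$ can produce any order of convergence; see also Bertsekas (1982, ch 5). Luque (1986) used his nonlinear proximal point algorithm to treat radial penalties $\phi(|u|)$, where $|\cdot|$ is the euclidean norm. This allowed him to dispense with compactness of $\bar Y$, and he began the study of the speed at which $g(y^k)$ approaches $\bar g$.

Radial penalties can be arbitrarily fast even without growth conditions. The penalty $|u|^{1+1/s}$ gives a gap $O(k^{-s})$, with a constant depending only on $s$ and the initial distance to $\bar Y$ (cf. Nesterov 2023, and theorem 3.1 below). Its drawback is that it couples all the constraints.

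For separable powers, Oikonomidis, Bodard, Laude and Patrinos (2023, th 3.3) obtain the same exponent. Their constant involves the radius of a level set, unless the method is modified by averaging with the starting point. Laude and Patrinos (2023) study general nonradial kernels, and Lee and Park (2026) give rates under uniform convexity. Outside the radial case the distance to a solution can increase. Richtárik and Qian (2026) meet the same difficulty for gradient steps in general norms, and prove an $O(k^{-1/3})$ bound that needs no level set.

These results leave open whether some well designed separable penalty is as good as the radial ones. We show that none is, and we find the best exponent that can be had. The answer is the same for sums of overlapping terms, as long as each term involves few constraints.

Section 2 reduces the question to one about orbits of polyhedral functions. Section 3 proves the upper bound for power penalties and introduces the exponent $\beta^*$. Section 4 constructs slowly converging orbits, with constants that are uniform in the power.

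The last section contains the main result, theorem 5.3. Let a fixed, normalized penalty be a sum of convex terms involving at most $r$ constraints each. If $m/r^2$ is large enough in terms of $N$ and the normalization, its worst-case gap after $N$ steps is at least $\kappa N^{-\beta^*}$. The proof first finds many constraints on which the penalty is nearly separable, with nearly identical terms. It then combines rescaled copies of a constraint so that the penalty acts like a pure power, or else is so flat that a one-dimensional example suffices. A few initial iterations turn an error in one multiplier into the starting point of a slow orbit.

The lower bound concerns guarantees that are uniform in $m$. It does not concern the asymptotic rate on one fixed program, nor methods whose penalty parameter grows. We know of no earlier lower bound that holds over a general class of penalties.

**2. The method of multipliers and its orbits.** A *penalty* is a convex function $\Phi:\mathbb R^m\to[0,\infty)$ with $\Phi(0)=0$. A constant penalty parameter $c$ is absorbed by replacing $\Phi$ with $c^{-1}\Phi(c\,\cdot)$. The Augmented Lagrangian is

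$$L_\Phi(x,y)=f_0(x)+\inf\{(y,u)+\Phi(u)\mid u\ge f(x)\}.$$

When $\Phi$ is differentiable, the exact method finds a minimizing pair $(x,u)$ for $y=y^{k-1}$ and sets $y^k=y^{k-1}+\nabla\Phi(u)$. In terms of the Fenchel conjugate $\Phi^*$, this gives

$$y^k\in\operatorname{Arg\,max}_y\ \{g(y)-\Phi^*(y-y^{k-1})\}\tag{2.1}$$

(cf. Luque 1986, th 3.1). Any sequence satisfying (2.1) will be called a *multiplier sequence*. This definition also covers nonsmooth penalties. We write $\|\cdot\|_p$ for the $\ell_p$ norm and $e_i$ for the coordinate vectors.

In auxiliary statements we also allow a penalty to be given only on an open convex neighborhood $U$ of the origin, and we set it equal to $\infty$ elsewhere. Let $h$ be convex with $h\ge0=h(0)$. An *orbit* of $(h,\Phi)$ is a sequence $z_0,z_1,\dots$ for which there are vectors $u_k$ with

$$u_k\in\partial h(z_k),\qquad z_{k-1}-z_k\in\partial\Phi(u_k).\tag{2.2}$$

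The case of interest is $h(z)=\bar g-g(\bar y-z)$ and $z_k=\bar y-y^k$, with $\bar y\in\bar Y$.

**Lemma 2.1.** Suppose that (2.2) holds. Then $h(z_k)\le h(z_{k-1})$. The minimizers of $h(z)+\Phi^*(z_{k-1}-z)$ are exactly the points $z$ such that $u_k\in\partial h(z)$ and $z_{k-1}-z\in\partial\Phi(u_k)$. In particular, if $\Phi$ is differentiable at $u_k$, then $z_k$ is the only possible successor of $z_{k-1}$ in an orbit.

Proof. We have $h(z_{k-1})\ge h(z_k)+(u_k,z_{k-1}-z_k)\ge h(z_k)+\Phi(u_k)$. By Young's inequality,

$$h(z)+\Phi^*(z_{k-1}-z)\ge(u_k,z_{k-1})-h^*(u_k)-\Phi(u_k),$$

with equality iff the two inclusions hold. They do hold at $z_k$. QED

A *test function* is a finite maximum $h(z)=\max_j\{(a_j,z)-b_j\}$ with $h\ge0=h(0)$. The vectors $a_j$ are its *slopes*.

**Lemma 2.2.** Let $\Phi$ be a penalty on $\mathbb R^m$, $h$ a test function, $z_0\in\mathbb R^m$ and $N\ge1$. There is a linear program (P), with $C$ a simplex, and a multiplier $\bar y\in\bar Y$ with the following property. For every multiplier sequence starting at $y^0=\bar y-z_0$, the points $z_k=\bar y-y^k$, $k\le N$, form an orbit of $(h,\Phi)$, and $\bar g-g(y^k)=h(z_k)$.

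Proof. The domain of $h^*$ is the polytope $D=\operatorname{conv}\{a_j\}$. For any $z'$, the function $h^*+\Phi-(\cdot,z')$ has a minimizer $u\in D$. As $\Phi$ is finite, $z'\in\partial h^*(u)+\partial\Phi(u)$. By lemma 2.1, minimizers of $h+\Phi^*(z'-\cdot)$ exist, and all are successors of $z'$ in the sense of (2.2). They lie within distance $b=\max\{|v|\mid v\in\partial\Phi(D)\}<\infty$ of $z'$.

Choose $\bar y$ with all components larger than $|z_0|+Nb$. Over the unit simplex, consider

$$\text{minimize }\sum_j\big(b_j-(a_j,\bar y)\big)x_j,\qquad\text{subject to }\sum_jx_ja_j\le0.$$

Then $g(y)=-h(\bar y-y)$ for $y\ge0$, so $\bar g=0$ and $\bar y\in\bar Y$. By induction, during the first $N$ steps the restriction $y\ge0$ excludes none of the unrestricted maximizers in (2.1). QED

Fix an integer $N$ and numbers $d,\delta>0$. We call a penalty $\Phi$ on $U$ *slow along* a vector $e$ if there are a test function $h$ with slopes in $U$, and a number $\zeta\in[0,d]$, such that every orbit of $(h,\Phi)$ starting at $z_0=\zeta e$ has $h(z_N)>\delta$.

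**Lemma 2.3.** (a) Let penalties $\Phi_\nu$ on $U$ converge pointwise to a penalty $\Phi$ on $U$ that is slow along $e$. Then $\Phi_\nu$ is slow along $e$ for all large $\nu$.

(b) Let $\Phi$ be a penalty on $U$, and let $B$ be a linear map with $BU'\subseteq U$. If the penalty $\Phi\circ B$ on $U'$ is slow along $B^{\mathsf T}e$, then $\Phi$ is slow along $e$.

Proof. (a) Keep the same $h$ and $z_0$, and suppose that infinitely many $\Phi_\nu$ have an orbit with $h(z_N^\nu)\le\delta$. The vectors $u_k^\nu$ lie in the convex hull of the slopes, a compact subset of $U$. Along a subsequence they converge to limits $u_k$. For every $\varepsilon>0$, the set $\partial\Phi_\nu(u_k^\nu)$ eventually lies within $\varepsilon$ of the compact set $\partial\Phi(u_k)$ (Rockafellar 1970, th 24.5). Since $\partial h$ has closed graph, a further subsequence of the orbits converges to an orbit of $(h,\Phi)$. That orbit has $h(z_N)\le\delta$, a contradiction.

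(b) Given $h$ for $\Phi\circ B$, use the test function $h\circ B^{\mathsf T}$. Its subgradients at $z$ are the vectors $Bu$ with $u\in\partial h(B^{\mathsf T}z)$. Also $B^{\mathsf T}\partial\Phi(Bu)\subseteq\partial(\Phi\circ B)(u)$. Hence $B^{\mathsf T}$ maps each orbit of $(h\circ B^{\mathsf T},\Phi)$ to an orbit of $(h,\Phi\circ B)$. QED

**3. Convergence with power penalties.** For $p\ge2$ let $q=p/(p-1)$. Let $J$ be the map applying $x\mapsto|x|^{p-2}x$ to each component. It is the inverse of the gradient of $\frac1q\|\cdot\|_q^q$. Put

$$M_p=\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p}.$$

By homogeneity, real numbers satisfy $|zJv-vJz|\le M_p(|v|^p+|z|^p)$. Summing over components gives

$$(Jv,z)-(Jz,v)\le2M_p\qquad\text{if }\|v\|_p=\|z\|_p=1.\tag{3.1}$$

This is the estimate of the skewness of $\ell_p$ due to Fitzpatrick and Reznick (1983). We use it to bound the growth of the distance to a solution by the decrease of the gap. A coupling of this kind appears in the analysis of greedy approximation by DeVore and Temlyakov (1996).

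**Theorem 3.1.** Let $p\ge2$, $s>0$, $c>0$ and $\Phi=c\|\cdot\|_q^{1+1/s}$. There is a constant $C_1=C_1(p,s,c)$ such that for every program (P), every $\bar y\in\bar Y$, every multiplier sequence and every $k\ge1$,

$$\bar g-g(y^k)\le C_1\|y^0-\bar y\|_p^{s+1}\,k^{-b},\qquad b=\frac{s}{1+(s+1)M_p^2}.$$

Proof. Write $\|\cdot\|=\|\cdot\|_p$, $\gamma=M_p^2<1$, $h(z)=\bar g-g(\bar y-z)$ and $z_k=\bar y-y^k$. The case $z_0=0$ is trivial. Otherwise, after rescaling $h$ and its argument, we may suppose that $\Phi^*=\|\cdot\|^{s+1}/(s+1)$ and $\|z_0\|=1$.

Put $\Delta_k=h(z_k)$ and $v_k=z_{k-1}-z_k$. Then $u_k=\nabla\Phi^*(v_k)\in\partial h(z_k)$ and $\|u_k\|_q=\|v_k\|^s$. Only indices with $\Delta_k>0$ need be considered, and for these $z_k$ and $v_k$ are nonzero.

Comparison with $z=0$ in the first step gives $\Delta_1\le1$ and $\|v_1\|\le1$, so $\|z_1\|\le2$. For $k\ge2$, monotonicity of $\partial h$ gives $(u_k,v_k)\le(u_{k-1},v_k)$. Hence $\|v_k\|\le\|v_{k-1}\|\le1$.

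Let $k\ge2$, and let $v,z$ be the unit vectors in the directions of $v_k,z_k$. Put $\alpha=(Jv,z)\le1$, $\alpha'=-(Jz,v)$ and $\theta=\|z_k\|-\|z_{k-1}\|\le1$. Convexity of $h$ and of the norm yields

$$\Delta_{k-1}-\Delta_k\ge\|v_k\|^{s+1},\qquad\Delta_k\le\alpha\|v_k\|^s\|z_k\|,\qquad\theta\le\alpha'\|v_k\|.\tag{3.2}$$

Thus $\alpha>0$. If $\theta>0$, then $\alpha'>0$ as well, and (3.1) gives $0<\alpha\alpha'\le\gamma$. In this case (3.2) implies

$$\theta\Delta_k\le\gamma\|z_k\|(\Delta_{k-1}-\Delta_k),$$

and by Bernoulli's inequality

$$\Big(\frac{\Delta_k}{\Delta_{k-1}}\Big)^{\gamma}\le1-\frac{\gamma\theta}{\theta+\gamma\|z_k\|}\le1-\frac{\gamma\theta}{1+\gamma\|z_k\|}=\frac{1+\gamma\|z_{k-1}\|}{1+\gamma\|z_k\|}.$$

If $\gamma>0$, it follows that $(1+\gamma\|z_k\|)\Delta_k^\gamma$ is nonincreasing, the case $\theta\le0$ being obvious. If $\gamma=0$, then $\theta\le0$ always. In either case $\|z_k\|\le C_0\Delta_k^{-\gamma}$, with $C_0$ depending only on $p$.

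Since $(1+\gamma)(1+1/s)=1+1/b$, the first two inequalities of (3.2) now give

$$\Delta_{k-1}-\Delta_k\ge(\Delta_k/\|z_k\|)^{1+1/s}\ge c_0\Delta_k^{1+1/b}$$

with $c_0=c_0(p,s)>0$. Hence the numbers $x_k=\Delta_k^{-1/b}\ge1$ satisfy

$$x_k-x_{k-1}\ge x_k\big[1-(1+c_0/x_k)^{-1/b}\big].$$

The right side is a positive continuous function of $x_k\in[1,\infty)$, with limit $c_0/b$ at infinity. It is therefore bounded below by a positive constant, and $x_k$ grows at least linearly. QED

For $p=2$ we have $M_2=0$, and we recover the exponent $s$ of the radial penalty. The separable penalty $\sum|u_i|^q$ corresponds to $s=p-1$. We define

$$\beta(p)=\frac{p-1}{1+pM_p^2},\qquad\beta^*=\max_{p\ge2}\beta(p).$$

The constant $M_p$ is continuous and nondecreasing in $p$, and tends to $1$. For $p=4$ and $p=6$, the substitution $x=t^{-1}-t$ turns the quotient defining it into $x/(x^2+2)$ and $x/(x^2+1)$. So $M_4^2=1/8$, $M_6^2=1/4$ and $\beta(4)=\beta(6)=2$. Since $\beta(p)\to1$, the maximum is attained at some $p^*$.

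Taking $t=3/4$ shows that $M_{12}>2/3$. On the intervals $[2,4)$, $[4,6]$, $[6,12]$ and $[12,\infty)$, the function $\beta$ is therefore at most $p-1$, $20/7$, $11/4$ and $9/4$, respectively. Thus

$$2\le\beta^*<3.$$

Numerical evaluation gives $\beta^*\approx2.042$, $p^*\approx4.82$ and $q^*=p^*/(p^*-1)\approx1.26$. These decimal values are not used in the proofs.

**4. Slowly converging orbits.** Let $N\ge2$ and $T\ge4$ be integers, and let $\Theta$ be a penalty on $U$. A *trap* for $\Theta$ consists of a test function $h$ with slopes in $U$, a vector $w\in U$, and an orbit $z_0,\dots,z_N$ of $(h,\Theta)$ with vectors $u_1,\dots,u_N$, such that

(i) $\Theta$ is differentiable at $w,u_1,\dots,u_N$, and $z_0=-T\nabla\Theta(w)$;

(ii) $h(z_0)-(w,z_0)\le1/2$, and $(w,z_k)\le0$ for $1\le k\le N$.

Its *depth* is $h(z_N)$. These conditions will let us reach $z_0$ from the origin in $T$ steps.

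**Theorem 4.1.** There are an absolute integer $T\ge4$ and an absolute constant $\kappa_1>0$ with the following property. For every $q\in[1,3/2]$ and $N\ge2$, the penalty $\Theta_q=\frac1q\|\cdot\|_q^q$, on a space of dimension at most $N+1$, has a trap of depth at least $\kappa_1N^{-\beta^*}$.

Proof. Suppose first that $q>1$, so that $p=q/(q-1)\ge3$.

*Step 1: parameters.* For $t\in(0,1)$ and $0\le\eta\le1/40$ put

$$M=\frac{t-t^{p-1}}{1+t^p},\qquad\rho(\eta)=\frac{t+\eta}{1-t\eta},\qquad A(\eta)=\frac{(1-t\eta)^p+(t+\eta)^p}{1+t^p},$$

$$F(\eta)=\Big(\frac{1+\eta/M}{A(\eta)}\Big)^{1/(p-1)},\qquad\Lambda=\frac{1/M+pM}{p-1},\qquad b=\frac1{M\Lambda}=\frac{p-1}{1+pM^2}.$$

Fix $p_0\ge3$ so large that for all $p>p_0$ one has $2p(4/5)^{p-1}<1$, and $M^2\ge1/2$ when $t=3/4$. For $p>p_0$ take $t=3/4$. For $3\le p\le p_0$ take a maximizer $t$ in the definition of $M_p$. The pairs $(p,t)$ of the second kind range over a compact subset of $[3,p_0]\times(0,1)$.

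In both cases $b\le\beta^*$. Since $M_3\ge2/9$, we also have $1/5\le M\le1$ and $1/5\le\Lambda\le4$.

We claim that there are absolute constants $\bar\eta\in(0,1/40]$ and $C_2$ such that for $0<\eta\le\bar\eta$,

$$(1-t\eta)F(\eta)\ge1,\tag{4.1}$$

$$|\log F(\eta)-\Lambda\eta|\le C_2\eta^2,\qquad\frac1{10}\le\frac{1-1/F(\eta)}{\eta}\le5.\tag{4.2}$$

Since $A=(1-t\eta)^p(1+\rho^p)/(1+t^p)$, inequality (4.1) says that

$$G(\eta)=(1+t^p)(1+\eta/M)-(1-t\eta)(1+\rho^p)$$

is nonnegative. We have $G(0)=0$ and

$$G'(\eta)=\frac{1+t^p}{M}+t-p\rho^{p-1}-(p-1)t\rho^p.$$

If $p>p_0$, then $\rho\le4/5$, and $G'>0$ by the choice of $p_0$. If $p\le p_0$, maximality of $t$ gives $pMt^{p-1}+(p-1)t^{p-2}=1$. Hence $pt^{p-1}<1/M$ and $(p-1)t^{p+1}<t$, so that $G'(0)>0$. Compactness then gives (4.1) on a common interval.

Next, $F(0)=1$ and $(\log F)'(0)=\Lambda$, because $A'(0)=-pM$. Moreover

$$(p-1)\log F=\log(1+\eta/M)-p\log(1-t\eta)-\log(1+\rho^p)+\log(1+t^p).$$

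Thus $(\log F)''$ is uniformly bounded on $[0,1/40]$. This follows from compactness when $p\le p_0$, and from the boundedness of $p^2(4/5)^p$ when $p>p_0$. The first part of (4.2) follows, and so does the second after decreasing $\bar\eta$.

Fix an integer $T\ge1+1/\bar\eta$. By the triangle inequality, $A(\eta)^{1/p}\le1+\eta$. So there is $\eta_1\in(0,\bar\eta]$ with $T\eta_1=A(\eta_1)^{1/p}$. As $F>1$ on $(0,\bar\eta]$, we can choose successively $\eta_k\in(0,\eta_{k-1})$ with

$$\eta_{k-1}=\eta_kF(\eta_k).\tag{4.3}$$

By (4.2), $1/10\le1/\eta_k-1/\eta_{k-1}\le5$. Therefore

$$\eta_k\le10/k,\qquad\eta_1/\eta_N\le N.\tag{4.4}$$

*Step 2: the points.* We construct vectors $z_0,\dots,z_N$ with positive components $z_k(0),\dots,z_k(N)$, such that for $1\le k\le N$,

$$z_{k-1}(i)=\begin{cases}(1+\eta_k/t)\,z_k(i)&i<k,\\(1-t\eta_k)\,z_k(i)&i\ge k,\end{cases}\qquad\qquad\sum_{i<k}z_k(i)^p=t^p\sum_{i\ge k}z_k(i)^p.\tag{4.5}$$

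Thus component $i$ grows until time $i$ and decays afterwards. Given the first relation, the second is equivalent to

$$\sum_{i<k}z_{k-1}(i)^p=\rho(\eta_k)^p\sum_{i\ge k}z_{k-1}(i)^p.$$

For $N=1$ take $z_1=(t,1)$, and define $z_0$ by the first relation. To pass from $N-1$ to $N$, replace the last component $\xi$ of each existing vector by the two components $\theta^{1/p}\xi$ and $(1-\theta)^{1/p}\xi$. This preserves all earlier relations. Since $\rho(\eta_N)>t$, there is $\theta\in(0,1)$ with $(t^p+\theta)/(1-\theta)=\rho(\eta_N)^p$. With this $\theta$, define $z_N$ by the first relation. The second then holds as well.

Put $u_k=J(z_{k-1}-z_k)$ and $\Delta_k=(u_k,z_k)$. Then $z_{k-1}-z_k=\nabla\Theta_q(u_k)$, and

$$u_k(i)=(\eta_kz_k(i)/t)^{p-1}\quad(i<k),\qquad u_k(i)=-(t\eta_kz_k(i))^{p-1}\quad(i\ge k).$$

From (4.5) one computes

$$\|z_{k-1}-z_k\|_p=\eta_k\|z_k\|_p,\qquad\|z_{k-1}\|_p^p=A(\eta_k)\|z_k\|_p^p,\qquad\Delta_k=M\eta_k^{p-1}\|z_k\|_p^p.\tag{4.6}$$

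Together with (4.3), these give for $k\ge2$

$$(u_k,z_{k-1})=(1+\eta_k/M)\Delta_k=\Delta_{k-1}.\tag{4.7}$$

*Step 3: the test function.* Let $h(z)=\max\{0,(u_1,z),\dots,(u_N,z)\}$. We show that $u_k\in\partial h(z_k)$ by the sign-change argument of total positivity (Karlin 1968).

Fix $1\le j<N$ and let $a=u_j-u_{j+1}$. For $i<j$ we have $a(i)>0$, because both $\eta$ and $z(i)$ decrease from time $j$ to time $j+1$. Clearly $a(j)<0$. For $i>j$, (4.1) and (4.3) give

$$\eta_{j+1}z_{j+1}(i)=\frac{\eta_{j+1}}{1-t\eta_{j+1}}z_j(i)\le\eta_jz_j(i),$$

so $a(i)\le0$. By (4.7), $(a,z_j)=0$. Hence for every $k$,

$$(a,z_k)=\sum_ia(i)z_j(i)\Big[\frac{z_k(i)}{z_j(i)}-\frac{z_k(j)}{z_j(j)}\Big].$$

By (4.5), the ratio $z_k(i)/z_j(i)$ is nondecreasing in $i$ when $k>j$, and nonincreasing when $k<j$. So $(a,z_k)\le0$ for $k>j$, and $(a,z_k)\ge0$ for $k\le j$.

Consequently $(u_j,z_k)$ is largest at $j=k$ when $k\ge1$, and at $j=1$ when $k=0$. Since $\Delta_k>0$, we get $h(z_k)=\Delta_k$ and $u_k\in\partial h(z_k)$ for $k\ge1$. Thus the $z_k$ form an orbit.

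*Step 4: normalization and depth.* Let $\omega=\|z_0-z_1\|_p$. By (4.6) and the choice of $\eta_1$, $\|z_0\|_p=T\omega$. The construction is homogeneous, so we may scale it to have $T\omega^p=1/4$.

Take $w=-J(z_0/T)$, which gives (i). Then $-(w,z_0)=T\omega^p=1/4$, and $h(z_0)=(u_1,z_0)\le\omega^{p-1}\cdot T\omega=1/4$. All $z_k$ are positive and $w$ is negative, so (ii) holds.

By (4.6), $\Delta_1=M\omega^p/\eta_1=M/(4T\eta_1)\ge1/40$. Using (4.7), (4.2), (4.3) and (4.4) in turn,

$$\log\frac{\Delta_1}{\Delta_N}\le\sum_{k=2}^N\frac{\eta_k}{M}=b\sum_{k=2}^N\Lambda\eta_k\le b\log\frac{\eta_1}{\eta_N}+bC_2\sum_{k=2}^N\eta_k^2\le\beta^*\log N+300\,C_2.$$

This proves the theorem for $q>1$.

*Step 5: the case $q=1$.* In $\mathbb R^N$, with components $i=1,\dots,N$, let

$$z_k(i)=T+2i-2-k\quad(i\le k),\qquad z_k(i)=T+k\quad(i>k).$$

The components of $z_{k-1}-z_k$ are $1$ for $i\le k$ and $-1$ for $i>k$. For $\varepsilon>0$ put

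$$u_k=(T+k-2)^{-2}e_k+\varepsilon(z_{k-1}-z_k),\qquad w=-\varepsilon(1,\dots,1),$$

and define $h$ as in step 3. Then $\nabla\Theta_1(u_k)=z_{k-1}-z_k$, and (i) holds. The components of $z_k$ have the positive sum $(N-k)(T+k)+k(T-1)$, so $(w,z_k)\le0$.

Set $\varepsilon=0$ for a moment, and let $k\ge1$ and $n=T+k-2$. Then $(u_k,z_k)=1/n$, while for $l\ge1$,

$$(u_{k-l},z_k)=\frac{n-2l}{(n-l)^2}<\frac1n,\qquad(u_{k+l},z_k)\le\frac{n+2}{(n+1)^2}<\frac1n,$$

whenever these indices occur. Also $h(z_0)=T/(T-1)^2<1/2$ and $h(z_N)>1/(TN)$. These finitely many strict inequalities persist for small $\varepsilon>0$. We obtain a trap of depth at least $1/(TN)$. QED

From now on $T$ is the integer of theorem 4.1, and $K=3(T+1)$. For $R\ge1$ let $\mathcal F_R$ be the set of convex functions $\phi$ on $(-3,3)$ with

$$\phi(1)\ge1,\qquad0\le\phi(t)\le R|t|.$$

At points of differentiability, $|\phi'|\le3R$ on $(-2,2)$, and $\phi'\ge1$ on $(1,2)$.

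**Lemma 4.2.** Let $\phi\in\mathcal F_R$, and let the penalty $\Theta$ on $U$ have a trap of depth larger than $\delta$. Then the penalty $\phi(\xi)+\Theta(u)$ on $(-3,3)\times U$ is slow along the first coordinate vector, with parameters $N$, $d=KR$ and $\delta$.

Proof. Choose points of differentiability $\sigma\in(1,5/4)$ and $\sigma_1\in(7/4,2)$ of $\phi$. Put $v=\phi'(\sigma)$ and $v_1=\phi'(\sigma_1)$. Define

$$\ell(\zeta,z)=\sigma v+h(z_0)+\sigma_1(\zeta-v)+(w,z-z_0),$$

$$H(\zeta,z)=\max\{\ell(\zeta,z),\ \sigma|\zeta|+h(z)\}.$$

Since $(\sigma_1-\sigma)v>1/2$, condition (ii) shows that $\ell(0,z)<0$ for $z=0,z_1,\dots,z_N$. In particular $H$ is a test function. Consider the sequence

$$\big(v+(T-j)v_1,\ (j/T)z_0\big)\quad(j=0,\dots,T),\qquad\text{followed by}\qquad(0,z_k)\quad(k=1,\dots,N).$$

It starts at $(v+Tv_1,0)$, and $0\le v+Tv_1\le KR$. We show that it is the only orbit from this point.

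At each of its first $T+1$ points $(\zeta,z)$,

$$\ell(\zeta,z)-\sigma\zeta-h(z)=(\sigma_1-\sigma)(\zeta-v)+\big[h(z_0)-h((j/T)z_0)\big]+(T-j)(w,\nabla\Theta(w)).$$

All three terms are nonnegative, so $\ell$ is active there. Hence the first $T$ steps satisfy (2.2) with the vector $(\sigma_1,w)$. The next step satisfies it with $(\sigma,u_1)$. The penalty is differentiable at both vectors, so these steps are forced by lemma 2.1.

The later steps satisfy (2.2) with $(0,u_k)$. By lemma 2.1, any other successor $(\zeta,z)$ has $z=z_k$ and $(0,u_k)\in\partial H(\zeta,z_k)$. Then $\zeta$ minimizes $H(\cdot,z_k)$, which forces $\zeta=0$.

Finally, $H$ is nonincreasing along the orbit, and equals $h(z_N)>\delta$ after $T+N$ steps. It therefore exceeds $\delta$ after $N$ steps. QED

**5. The speed limit for local penalties.** The passage from powers to arbitrary functions rests on the next lemma. It is a form of the theorem of Lindenstrauss and Tzafriri (1971) that Orlicz sequence spaces contain classical sequence spaces. We include a direct proof of the version needed here.

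**Lemma 5.1.** Let $\psi\ge0$ be even and convex on $(-3,3)$, with $\psi(0)=0$. Suppose that

$$q=\sup\{\theta\mid\psi(t)=O(t^\theta)\text{ as }t\downarrow0\}$$

is finite. Then $q\ge1$, and there are finite sums $\chi_\nu(t)=\sum_j\psi(\lambda_{\nu j}t)$, with $\lambda_{\nu j}>0$ and $\max_j\lambda_{\nu j}\to0$, such that $\chi_\nu(t)\to|t|^q/q$ for every real $t$.

Proof. Convexity gives $\psi(t)\le t\psi(1)$ on $[0,1]$, so $q\ge1$. Fix $a\in(0,1)$ and a positive integer $l_0$. It is enough to approximate $t^q/q$ arbitrarily well at the points $a^l$, $|l|\le l_0$, using arbitrarily small $\lambda$'s. Indeed the sums are even and nondecreasing in $|t|$, so we may afterwards let $a\to1$ and $a^{l_0}\to0$.

Put $E_j=a^{-qj}\psi(a^j)$ for $j\ge0$. The definition of $q$ and the monotonicity of $\psi$ give $\limsup E_j^{1/j}=1$. For $\varepsilon>0$ and an integer $n\ge0$ let

$$W_j=e^{-\varepsilon|j-n|},\qquad Z=\sum_{j\ge0}W_jE_j<\infty,\qquad\mu_j=\frac{a^{-qj}W_j}{qZ}.$$

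There are arbitrarily large $n$ with $Z\ge E_n\ge e^{-\varepsilon n/2}$. Along these, $W_j/Z\to0$ for each fixed $j$.

For $j_0>l_0$ and $|l|\le l_0$,

$$\sum_{j\ge j_0}\mu_j\psi(a^ja^l)=\frac{a^{ql}}q\cdot\frac1Z\sum_{j\ge j_0}W_jE_{j+l}.$$

The ratio $W_j/W_{j+l}$ lies between $e^{-\varepsilon l_0}$ and $e^{\varepsilon l_0}$. Also $Z^{-1}\sum_{j\ge j_0}W_{j+l}E_{j+l}\to1$ along our values of $n$. Replacing each $\mu_j$ by its integer part changes the left side by at most $\psi(1)a^{j_0-l_0}/(1-a)$.

Choose first $\varepsilon$ small, then $j_0$ large, then $n$ large, and finally truncate the convergent series. The required sum uses $\lambda=a^j$ with multiplicity $\lfloor\mu_j\rfloor$. QED

Fix an absolute constant $\kappa$ with $0<\kappa<\min\{\kappa_1,1/(8T)\}$. For the rest of the paper, "slow" refers to the parameters $N\ge2$, $d=KR$ and $\delta=\kappa N^{-\beta^*}$.

**Theorem 5.2.** For every $\phi\in\mathcal F_R$ and $N\ge2$ there is $n$ such that the penalty $\sum_{i=1}^n\phi(u_i)$ on $(-3,3)^n$ is slow along $e_1$.

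Proof. Let $\psi(t)=\phi(t)+\phi(-t)$ and $\tau=N^{-2}$. A convex function has at most countably many points of nondifferentiability. So we can choose $\lambda_0\in(1,2)$ such that $\phi$ is differentiable at all the points $\pm\lambda_j$, where $\lambda_j=\tau^j\lambda_0$. Put $s_j=\psi'(\lambda_j)$. Then $s_0\ge1$ and $0\le\phi'(\lambda_j)\le s_j\le6R$.

Suppose first that $s_{j+1}\le s_j/N$ for some $j$, and take the first such $j$. Then $s_j>0$. There are two cases.

If $\lambda_js_j>1/(8T)$, take $n=1$, $h(z)=\lambda_{j+1}\max\{z,0\}$ and $z_0=2s_j\le KR$. The unique orbit is $z_k=z_0-k\phi'(\lambda_{j+1})\ge s_j$ for $k\le N$. Hence $h(z_N)\ge\tau\lambda_js_j>\delta$, since $\beta^*\ge2$.

If $\lambda_js_j\le1/(8T)$, choose an integer $l$ with $1/(8T)\le l\lambda_js_j\le1/(4T)$. Let $\Theta(u)=l\psi(\lambda_ju)$ on $(-3/2,3/2)$, so that $\Theta'(\tau)\le\Theta'(1)/N$. Take

$$w=-1,\qquad z_0=T\Theta'(1)\in[1/8,1/4],\qquad h(z)=\tau\max\{z,0\}.$$

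The points $z_k=z_0-k\Theta'(\tau)\ge1/16$, $k\le N$, with $u_k=\tau$, give a trap of depth at least $\tau/16>\delta$. By lemma 4.2, $\phi(\xi)+\Theta(u)$ is slow along $e_1$. Now apply lemma 2.3(b) to the map

$$B(\xi,u)=(\xi,\lambda_ju,-\lambda_ju,\dots,\lambda_ju,-\lambda_ju)\in\mathbb R^{2l+1}.$$

It remains to treat the situation where $s_{j+1}>s_j/N$ for all $j$. Then $\psi(2\lambda_j)\ge\lambda_js_j\ge\lambda_0N^{-3j}$ for $j\ge1$, while $\lambda_j=\lambda_0N^{-2j}$. So the index $q$ of lemma 5.1 lies in $[1,3/2]$.

Take the trap for $\Theta_q$ given by theorem 4.1, and a bounded open cube $U$ about the origin containing its slopes and $w$. By lemma 4.2, $\phi(\xi)+\Theta_q(u)$ on $(-3,3)\times U$ is slow along $e_1$. By lemmas 5.1 and 2.3(a), so is $\phi(\xi)+\sum_i\chi_\nu(u_i)$ for large $\nu$. Apply lemma 2.3(b) to the linear map whose components are $\xi$ and all the numbers $\pm\lambda_{\nu j}u_i$. For large $\nu$ these components lie in $(-3,3)$. QED

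We call a penalty $\Phi$ on $\mathbb R^m$ *$r$-local* if it is a finite sum of finite convex functions, each depending on at most $r$ components. The 1-local penalties are the separable ones, $\sum\phi_i(u_i)$. We call $\Phi$ *$R$-normalized* if

$$\Phi(e_i)\ge1\ \text{ for all }i,\qquad\Phi(u)\le R\|u\|_1\ \text{ whenever }\|u\|_\infty\le3.$$

Some upper bound on $\Phi$ is indispensable, since a large enough penalty parameter makes the gap arbitrarily small in one step. The penalties $\sum|u_i|^q$ and $|u|^q$ are 3-normalized for all $1\le q\le2$ and all $m$.

**Theorem 5.3.** Let $K$ and $\kappa$ be the absolute constants above. For every $R\ge1$ and $N\ge2$ there is $m_0=m_0(R,N)$ with the following property. Let $\Phi$ be an $r$-local, $R$-normalized penalty on $\mathbb R^m$, with $m\ge m_0r^2$. Then there are a linear program (P), a multiplier $\bar y\in\bar Y$, and a vector $y^0\ge0$ differing from $\bar y$ in one component by at most $KR$, such that every multiplier sequence starting at $y^0$ satisfies

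$$\bar g-g(y^N)\ge\kappa N^{-\beta^*}.$$

Proof. By lemma 2.2, it suffices to show that $\Phi$ is slow along some coordinate vector. If no $m_0$ ensures this, there are $r_\nu$-local, $R$-normalized penalties $\Phi_\nu$ on $\mathbb R^{m_\nu}$, with $m_\nu/r_\nu^2\to\infty$, none of which is slow along a coordinate vector.

The functions $\phi_{\nu i}(t)=\Phi_\nu(te_i)$ belong to $\mathcal F_R$. This set is compact and metrizable under locally uniform convergence (Rockafellar 1970, th 10.9). Along a subsequence, the empirical distributions of $\phi_{\nu1},\dots,\phi_{\nu m_\nu}$ converge weakly to a probability measure on $\mathcal F_R$. Take $\phi$ in its support, and let $n$ be given by theorem 5.2 for this $\phi$.

Let $V$ be an open neighborhood of $\phi$. There is $\pi>0$ such that, for all large $\nu$, at least $\pi m_\nu$ indices $i$ have $\phi_{\nu i}\in V$. We show that $\Phi_\nu$ is nearly separable on some $n$ of these indices.

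Drop the subscript $\nu$, and write $\Phi=\sum_S\Phi_S$, where $\Phi_S$ depends only on the components in $S$ and $|S|\le r$. Since $0\in\partial\Phi(0)=\sum_S\partial\Phi_S(0)$, we may subtract affine functions and assume that $\Phi_S\ge0=\Phi_S(0)$.

Let $\sigma$ be uniformly distributed on $\{-3,3\}^m$, and put $W_S=\mathbb E\,\Phi_S(\sigma)$. The normalization gives

$$\sum_SW_S\le3Rm.$$

For a set $I$ of $n$ indices, let $\sigma_I$ be $\sigma$ with its other components set to zero. By Jensen's inequality, $\mathbb E\,\Phi_S(\sigma_I)\le W_S$. A convex function on a cube attains its maximum at a vertex. Hence $0\le\Phi_S(u)\le2^nW_S$ for all $u$ supported in $I$ with $\|u\|_\infty\le3$.

Terms with $|S\cap I|\le1$ contribute equally to $\Phi(u)$ and to $\sum_{i\in I}\Phi(u_ie_i)$. So for all these $u$,

$$\Big|\Phi(u)-\sum_{i\in I}\Phi(u_ie_i)\Big|\le n2^n\sum_{S:\,|S\cap I|\ge2}W_S.\tag{5.1}$$

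Choose $I$ uniformly among the $n$-element sets of indices $i$ with $\phi_{\nu i}\in V$. For each $S$, the probability that $|S\cap I|\ge2$ is at most $(rn/(\pi m))^2$. For some $I$, the right side of (5.1) is therefore at most

$$3R\,n^32^n\pi^{-2}\,r^2/m,$$

which tends to zero as $\nu\to\infty$.

Now let $V$ run through a decreasing base of neighborhoods of $\phi$, choosing $\nu$ large enough for each. We obtain restrictions of the $\Phi_\nu$ to $n$ coordinates that converge pointwise on $(-3,3)^n$ to $\sum_{i=1}^n\phi(u_i)$. By theorem 5.2 and lemma 2.3(a), these restrictions are eventually slow along $e_1$. By lemma 2.3(b), applied to the coordinate embedding, the corresponding $\Phi_\nu$ are slow along a coordinate vector. This is a contradiction. QED

The same conclusion holds for an $R$-normalized penalty that is a sum over at least $m_0$ disjoint blocks of any sizes. Restrict it to one coordinate from each block, and use lemma 2.3(b).

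Theorems 3.1 and 5.3 determine the order of the best guarantee. For $R\ge3$ let

$$V_N(m,r,R)=\inf_\Phi\ \sup\ \{\bar g-g(y^N)\}.$$

The infimum is over the $r$-local, $R$-normalized penalties on $\mathbb R^m$. The supremum is over all programs (P), and all multiplier sequences starting within euclidean distance $KR$ of $\bar Y$.

**Theorem 5.4.** There is an absolute constant $C_3$ such that for all $R\ge3$, $N\ge2$, $r\ge1$ and $m\ge m_0(R,N)r^2$,

$$\kappa N^{-\beta^*}\le V_N(m,r,R)\le C_3R^{p^*}N^{-\beta^*}.$$

The upper bound is achieved by the single penalty $\sum|u_i|^{q^*}$. If the locality requirement is dropped, then for every $s\ge1$ and all $m$ and $N$,

$$V_N(m,m,R)\le C(s)R^{s+1}N^{-s}.$$

Proof. The lower bound is theorem 5.3. For the first upper bound, use theorem 3.1 with $p=p^*$ and $s=p^*-1$, together with $\|\cdot\|_{p^*}\le|\cdot|$. For the second, use it with $p=2$ and $\Phi=|\cdot|^{1+1/s}$. QED

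For one given scalar penalty no normalization is needed, and the starting error may be as small as we please.

**Theorem 5.5.** Let $\phi:\mathbb R\to[0,\infty)$ be convex and differentiable, and vanish exactly at $0$. Let $\varepsilon>0$. There is $\kappa(\phi,\varepsilon)>0$ with the following property. For each $N\ge2$ there are a linear program (P), and a vector $y^0\ge0$ differing from one of its Lagrange multipliers in one component by at most $\varepsilon$, for which the method with penalty $\sum\phi(u_i)$ has

$$\bar g-g(y^N)\ge\kappa(\phi,\varepsilon)\,N^{-\beta^*}.$$

Proof. For $a>0$, the function $\tilde\phi(t)=\phi(at)/\phi(a)$ belongs to $\mathcal F_R$ with $R=\max\phi(\pm3a)/(3\phi(a))$. Let $\tilde h$ and $\tilde z_0$ be given by theorem 5.2 for $\tilde\phi$. The substitution

$$z=\frac{\phi(a)}a\,\tilde z,\qquad u=a\tilde u,\qquad h(z)=\phi(a)\tilde h(\tilde z)$$

identifies the orbits for $\tilde\phi$ with those for $\phi$. The starting error becomes at most $K\max\phi(\pm3a)/(3a)$. This is below $\varepsilon$ for small $a$, because $\phi'(0)=0$. Lemma 2.2 gives the result with $\kappa(\phi,\varepsilon)=\kappa\,\phi(a)$. QED

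The high orders of convergence found by Kort and Bertsekas (1976) are asymptotic statements about a fixed program. Theorem 5.5 shows that they have no counterpart that is uniform over all programs. In particular, the level set in the bound of Oikonomidis, Bodard, Laude and Patrinos (2023) for separable powers cannot be replaced by the initial distance, with a constant independent of $m$, once the exponent exceeds $\beta^*$. By theorem 5.4, some coupling of many constraints, such as that in Luque's radial penalty, is necessary for the unmodified method with a fixed penalty to pass this exponent. The number $m_0$ comes from a compactness argument, and we give no estimate for it.

## REFERENCES

[1] Bertsekas D.P. (1982) Constrained optimization and Lagrange multiplier methods. Academic Press, New York.

[2] DeVore R.A. and Temlyakov V.N. (1996) Some remarks on greedy algorithms. Adv. Comput. Math. 5, 173-187.

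[3] Fitzpatrick S. and Reznick B. (1983) Skewness in Banach spaces. Trans. Amer. Math. Soc. 275, 587-597.

[4] Güler O. (1991) On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control and Optimization 29, 403-419.

[5] Karlin S. (1968) Total positivity, vol. I. Stanford University Press.

[6] Kort B.W. and Bertsekas D.P. (1976) Combined primal-dual and penalty methods for convex programming. SIAM J. Control and Optimization 14, 268-294.

[7] Laude E. and Patrinos P. (2023) Anisotropic proximal point algorithm. arXiv:2312.09834.

[8] Lee Y.-J. and Park J. (2026) High-order augmented Lagrangian methods and robust multilevel inner solvers. arXiv:2601.11826.

[9] Lindenstrauss J. and Tzafriri L. (1971) On Orlicz sequence spaces. Israel J. Math. 10, 379-390.

[10] Luque J. (1986) The nonlinear proximal point algorithm and multiplier methods. Report LIDS-P-1596, Massachusetts Institute of Technology.

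[11] Nesterov Y. (2023) Inexact accelerated high-order proximal-point methods. Math. Programming 197, 1-26.

[12] Oikonomidis K.A., Bodard A., Laude E. and Patrinos P. (2023) Global convergence analysis of the power proximal point and augmented Lagrangian method. arXiv:2312.12205, revised 2025.

[13] Richtárik P. and Qian X. (2026) Broximal gradient descent in general norms: convergence without Fejér monotonicity. arXiv:2611.24645.

[14] Rockafellar R.T. (1970) Convex analysis. Princeton University Press.

[15] ----- (1976) Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Operations Research 1, 97-116.
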